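# THE MOST DIVERSE RECOMMENDER DOES NOT CONVERGE: EXACT LIMITS FOR CO-ADAPTING USER–CREATOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When creators adapt to their audiences, showing everyone the same mixture makes content alike, while showing each user a single creator leaves no variety within a feed. We determine how much diversity a recommender can sustain in the anchored user–creator model of Anonymous (2027), allowing arbitrary personalized, history-dependent policies. For policies that keep creators' exposure shares steady, we characterize all long-run outcomes achievable in large populations. One semidefinite program, of size independent of the population, bounds every population and is exact for Gaussian ones. We also derive a closed-form frontier that bounds relevance, content variance, and recommendation diversity simultaneously. It is attained when users and creators have isotropic anchors of the same shape, and for any user distribution when creators share an anchor. The optimal policy alternates each creator between two audiences. It strictly outperforms every convergent policy, by a factor of up to four. Finally, we find the exact diversity limit when exposure shares may fluctuate freely, and show that an exploration schedule can beat every constant ε-greedy rate by an unbounded factor, answering a question of Anonymous (2027).

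## 1 INTRODUCTION

A recommender system decides both what users see and whose feedback creators receive. These roles pull in opposite directions. Creators become different by serving different audiences, but users encounter these differences only when audiences overlap. Interventions that diversify a fixed catalog can therefore fail once the catalog responds (Eilat & Rosenfeld, 2023; Lin et al., 2024).

Anonymous (2027) study this tension in a model where users and creators move toward one another while staying attached to fixed anchors. For the ε-greedy policy, they give conditions under which a rate slightly below one yields more recommendation diversity (RD) than either extreme. Their analysis concerns a small neighborhood of one policy. It does not say how much diversity is possible, and it leaves open whether a time-varying rate would help. We ask: which combinations of relevance and diversity can any recommender sustain, and which policies sustain them?

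This is a nonconvex, infinite-horizon control problem with one decision per user, creator, and round. We approach it through the distribution of a single recommendation drawn from a long history. When exposure shares are steady, this distribution satisfies two consistency conditions, and any distribution satisfying them can be implemented in a large population. Taking second moments gives a semidefinite program, and an identity for the creator update gives an explicit frontier.

The answer is simplest when users have fixed preferences spread uniformly over a sphere and creators share an anchor. Let $\theta\in(0,1]$ be the creators' step size, and take as unit the content variance produced by perfect personalization. The greatest long-run RD in large populations is then:

| Policies allowed | Greatest RD |
|---|---|
| Those under which the system converges | $1/4$ |
| Those with steady exposure shares | $1/(2-\theta)^2$ |
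| All policies | $1$ |

The middle value is reached while giving all creators equal exposure in every round. Each creator moves back and forth between two audiences and carries content shaped by one to the other. A comparison of equilibria cannot find this policy, and our results quantify how much such a comparison misses.

## 2 RELATED WORK

The closest work is Anonymous (2027), whose dynamics we adopt. They prove convergence near uniform recommendation, decompose the derivative of RD there, and simulate other rates. Lin et al. (2024) introduced the relevance and diversity metrics used here and proved polarization in an unanchored model. They observed a trade-off between diversity within feeds and across creators, and left it for further study. Schüepp et al. (2026) combine anchors in the style of Friedkin & Johnsen (1990) with a social network and design a recommender that reduces clustering. De Pasquale et al. (2026) survey recommendation as a control problem. To our knowledge, the optimum over all policies has not been identified for these user–creator dynamics.

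With preferences fixed, Hron et al. (2023) and Jagadeesan et al. (2023) relate the recommendation rule to equilibrium specialization, and Prasad et al. (2023) steer providers toward good equilibria. Eilat & Rosenfeld (2023) show that identical audiences remove the incentive to differ, and train scoring models that restore it. We quantify the cost of overlapping audiences and show that the best outcome need not be an equilibrium.

Our methods have several precedents. Describing outcomes by consistency conditions, and passing to Gaussian laws with the same moments, follows the approach to information design of Bergemann & Morris (2013). Miyashita & Ui (2025) develop it into a semidefinite program for static games. We combine it with the stationary-distribution view of average-reward control (Manne, 1960); here the implementation step requires matching two evolving populations. The creator identity is a dissipation argument (Willems, 1972), of the kind used to compare steady and periodic operation in process control (Angeli et al., 2012). Our optimal policies use exchangeable pairs with linear regression (Stein, 1986).

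## 3 A CO-ADAPTIVE FRAMEWORK WITH ARBITRARY POLICIES

There are $M$ users with preferences $u_j(t)$ and anchors $a_j$, and $N$ creators with content $c_i(t)$ and anchors $b_i$, all in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm. In round $t$, a *policy* chooses fractions $p_{ij}(t)\ge0$ with $\sum_i p_{ij}(t)=1$, giving each creator a positive *exposure share* $\pi_i(t)=M^{-1}\sum_jp_{ij}(t)$. It may use the anchors, the coefficients, the entire history, and randomness. As in Anonymous (2027),

$$u_j(t+1)=(1-\kappa-\eta)u_j(t)+\kappa a_j+\eta\mu_j(t),\qquad \mu_j(t)=\sum_ip_{ij}(t)c_i(t),\tag{1}$$

$$c_i(t+1)=(1-\lambda-\xi)c_i(t)+\lambda b_i+\xi m_i(t),\qquad m_i(t)=\frac{\sum_jp_{ij}(t)u_j(t)}{\sum_jp_{ij}(t)}.\tag{2}$$

Here $\kappa,\lambda,\xi>0$, $\eta\ge0$, $\kappa+\eta\le1$, and $\lambda+\xi\le1$. The updates are convex combinations, so trajectories are bounded. Coefficients are common within each side, except in Appendix A.2, which extends our frontier bound to individual coefficients. Define

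$$r=\frac{\eta}{\kappa+\eta},\qquad \theta=\lambda+\xi,\qquad s=\frac{\xi}{\theta},\qquad \sigma_*=\frac{\xi}{2-\theta}\le s.\tag{3}$$

The ε-greedy policy is the special case that spreads weight $\varepsilon$ uniformly and puts the rest on a creator maximizing $u_j^\top c_i$.

A trajectory *settles* if all states converge. It has *steady exposure* if

$$\frac1T\sum_{t<T}\sum_i|\pi_i(t+1)-\pi_i(t)|\longrightarrow0.\tag{4}$$

This condition restricts the sizes of audiences and leaves their membership free. It holds whenever shares converge, and in particular under *equal exposure*, $\pi_i(t)\equiv1/N$.

To describe round $t$, draw a user $J$ uniformly and then a creator $I$ with probability $p_{IJ}(t)$. Record

$$x=(a,u,\mu)=(a_J,u_J(t),\mu_J(t)),\qquad y=(b,c,m)=(b_I,c_I(t),m_I(t)),$$

and let $Q_t$ be the law of $(x,y)$. A *long-run law* is a weak limit point of $T^{-1}\sum_{t<T}Q_t$. Such limit points exist by boundedness. For any law of $(x,y)$, put

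$$\mathrm{RR}=\mathbb E\,u^\top c,\quad \mathrm{RD}=\mathbb E|c-\mu|^2,\quad \mathrm{CV}=\mathbb E|c-\mathbb Ec|^2,\quad \mathrm{AD}=\mathbb E|u-m|^2.\tag{5}$$

Under $Q_t$, the first two are the recommendation relevance $\mathrm{RR}(t)$ and recommendation diversity $\mathrm{RD}(t)$ of Lin et al. (2024). Content variance (CV) measures the spread of all recommended content, and audience diversity (AD) measures the spread within a creator's audience. Every limit point of time-averaged RR and RD is realized by a long-run law.

## 4 LONG-RUN OUTCOMES AND RECOMMENDATION DIVERSITY

We first describe the achievable outcomes and then identify the best ones. We finish by removing the restriction on exposure. All proofs are in Appendix B.

### 4.1 Characterization of long-run outcomes

Write $u^+=(1-\kappa-\eta)u+\kappa a+\eta\mu$ and $c^+=(1-\theta)c+\lambda b+\xi m$. A law with finite second moments is *feasible* if

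$$\mathbb E[c\mid x]=\mu,\qquad \mathbb E[u\mid y]=m,\tag{6}$$

$$(a,u^+)\overset d=(a,u),\qquad (b,c^+)\overset d=(b,c).\tag{7}$$

It is *static* if, in addition, $u^+=u$ and $c^+=c$ almost surely. Condition (6) says that each side responds to the mean of the partners it meets. Condition (7) says that an update preserves each population, although individuals may move. Let $\mathcal W$ denote the quadratic Wasserstein distance.

**Theorem 4.1 (Achievable outcomes).**

*(i) Every long-run law of a trajectory with steady exposure is feasible. Every long-run law of a settling trajectory is feasible and static.*

*(ii) Let $Q$ be feasible, and draw the anchors independently from its $a$- and $b$-marginals. There are equal-exposure policies such that, from any square-integrable initial states,*

$$\lim_{M,N\to\infty}\ \limsup_{t\to\infty}\ \mathbb E\,\mathcal W(Q_t,Q)^2=0.$$

*If $Q$ is static, the fractions can be taken constant in time, and the trajectory settles.*

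Convergence in $\mathcal W$ implies convergence of all the metrics in (5). Since (6) and (7) are linear in the law, the control problem becomes a linear program over distributions.

The metrics depend only on $\Gamma=\mathbb E[(x,y)(x,y)^\top]$, which suggests a finite program. Let $\mathcal S(\Sigma_a,\Sigma_b)$ be the set of positive semidefinite $6d\times6d$ matrices $\Gamma$ satisfying the following equations, each linear in $\Gamma$:

$$\begin{aligned}
&\mathbb E\,aa^\top=\Sigma_a,&&\mathbb E(c-\mu)x^\top=0,&&\mathbb E(u^+-u)a^\top=0,&&\mathbb E\,u^+u^{+\top}=\mathbb E\,uu^\top,\\
&\mathbb E\,bb^\top=\Sigma_b,&&\mathbb E(u-m)y^\top=0,&&\mathbb E(c^+-c)b^\top=0,&&\mathbb E\,c^+c^{+\top}=\mathbb E\,cc^\top.
\end{aligned}\tag{8}$$

**Theorem 4.2 (Gaussian populations are extremal).** *Every feasible law with anchor second moments $\Sigma_a,\Sigma_b$ has $\Gamma\in\mathcal S(\Sigma_a,\Sigma_b)$. Conversely, every matrix in this set comes from a feasible law with anchors $\mathcal N(0,\Sigma_a)$ and $\mathcal N(0,\Sigma_b)$. Both statements hold for static laws after adding the equations $\mathbb E|u^+-u|^2=\mathbb E|c^+-c|^2=0$.*

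For example, maximizing RD subject to a relevance floor and a cap on preference drift $\mathbb E|u-a|^2$ is a semidefinite program of order $6d$. Its value bounds every population with the given moments and is attained in large Gaussian populations.

### 4.2 The relevance–diversity frontier

The explicit frontier depends on the anchors through two numbers,

$$A=(1-r)\sqrt{\mathbb E|a|^2},\qquad B=(1-s)\sqrt{\mathbb E|b|^2}.$$

For a long-run law, the second expectation weights creators by their long-run shares. Anchors may first be centered (Appendix A.1).

For $\sigma\in[0,s]$ and a *personalization level* $k\in[0,1]$, let $U,W,L$ solve

$$U=A+rL,\qquad W=B+(s+\sigma)kU,\qquad L=kW-\sigma U.\tag{9}$$

With $\hat s=(s+\sigma)/(1+r\sigma)$, which satisfies $r\hat s<1$, the solution has

$$W=\frac{B+\hat sAk}{1-r\hat sk^2},\qquad U=\frac{A+rkW}{1+r\sigma}.$$

Define

$$R_\sigma(k)=UL,\qquad D_\sigma(k)=(1-k^2)W^2,\qquad V_\sigma(k)=D_\sigma(k)+L^2.\tag{10}$$

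Let $\Phi_\sigma=\max_kD_\sigma(k)$, and let $k_\sigma$ be the largest maximizer.

**Theorem 4.3 (A frontier for all policies).** *Consider a feasible law and $\sigma=\sigma_*$, or a static feasible law and $\sigma=0$. There is a single $k\in[k_\sigma,1]$ such that*

$$\mathrm{RR}\le R_\sigma(k),\qquad \mathrm{CV}\le V_\sigma(k),\qquad \mathrm{RD}+s\sigma\,\mathrm{AD}\le D_\sigma(k).\tag{11}$$

*In particular, long-run RD is at most $\Phi_0$ on every settling trajectory, and at most $\Phi_{\sigma_*}$ on every trajectory with steady exposure.*

The bound holds for every finite population, dimension, and initialization. It covers the equilibria of softmax, top-ranked, and re-ranking rules alike. The next theorem shows that the whole frontier can be reached. Say that the anchors have the *same shape* if $b$ is distributed as a nonnegative multiple of $a$.

**Theorem 4.4 (The frontier is attained).** *Fix centered anchor distributions with $A>0$, and let $k\in[k_\sigma,1]$. A feasible law with these marginals gives equality throughout (11) in each of the following cases:*

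*(a) $\sigma=0$ and the anchors have the same shape; this law is static.*

*(b) $\sigma=\sigma_*$ and the anchors have the same shape, which is either Gaussian or isotropic with $d\ge2$.*

*(c) $\sigma=\sigma_*$ and $b=0$, with an arbitrary user distribution.*

*In (b) and (c), the policy of Theorem 4.1(ii) can be taken to have period two. For arbitrary centered anchor distributions, some static feasible law has $\mathrm{RD}\ge\Phi_0/2$.*

In large populations, these policies are thus optimal within their class among equal-exposure policies. If all creator anchors have the same norm, then $B$ does not depend on the shares, and the comparison includes unequal exposure as well.

Case (a) also identifies populations on which ε-greedy is globally optimal among settling policies. Call a population *matched* if $M=N$, $a_j=A_0e_j$, and $b_j=B_0e_j$, where $A_0>0$, $B_0\ge0$, and the $e_j$ are distinct unit vectors summing to zero. Start user $j$ and creator $j$ at positive multiples of $e_j$. For $0<k<1$, the rate $\varepsilon=1-k$ then converges to exactly $(R_0(k),V_0(k),D_0(k))$. The best rate for diversity is $1-k_0$, which equals $1-(2-rs)^{-1/2}$ when $B=0$.

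### 4.3 When alternation improves on every equilibrium

Under the policies of Theorem 4.4(b) and (c), each creator has two narrow audiences and serves them in turn. In the isotropic case, they lie at angle $\arccos k$ on opposite sides of its anchor. Preferences stay still in the large-population limit, and each user simultaneously sees creators arriving from different audiences. This behavior is forced by optimality.

**Corollary 4.5 (The value and necessity of alternation).** *If $A>0$, then*

$$\Phi_0<\Phi_{\sigma_*}\le\frac4{(2-\theta)^2}\,\Phi_0.\tag{12}$$

*A feasible law with $\mathrm{RD}=\Phi_{\sigma_*}$ is not static and has $\mathrm{AD}=0$. If $B>0$, it also satisfies $c+c^+=\gamma b$ almost surely for a constant $\gamma$. If $B=0$, then*

$$\Phi_0=\frac{s^2A^2}{4(1-rs)},\qquad \Phi_{\sigma_*}=\frac{s^2A^2}{(1-rs)(2-\theta)(2-\theta+rs\theta)}.\tag{13}$$

The most varied feeds therefore require audiences that are homogeneous within each round. When $B>0$, every update must reflect content through the point $\gamma b/2$, which is an oscillation of period two.

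The factor in (12) is attained when $B=0$ and $r=0$, and it equals four when $\theta=1$. It tends to one as $\theta\to0$, so equilibrium analysis loses little when creators adapt slowly and exposure is steady.

### 4.4 Fluctuating exposure and exploration schedules

In (2), a small audience moves a creator as much as a large one. A platform that varies exposure freely can prepare content with small audiences and then show it to everyone. This removes the trade-off and leaves only a geometric limit.

**Theorem 4.6 (The unrestricted limit).** *Draw anchors independently from distributions with compact supports $S_a,S_b$. Let $\rho$ be the radius of the smallest ball containing*

$$\mathcal K=\Big\{\frac{(1-s)b+s(1-r)a}{1-rs}:a\in S_a,\ b\in S_b\Big\}.$$

*Every policy has $\limsup_t\mathrm{RD}(t)\le\rho^2$. Almost surely, the supremum over policies of $\liminf_t\mathrm{RD}(t)$ tends to $\rho^2$ as $M,N\to\infty$.*

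For $b=0$, $r=0$, and users uniform on a sphere, $\rho^2=s^2A^2$. Together with (13), this gives the table in the introduction.

The same mechanism operates within ε-greedy, and it answers the question of Anonymous (2027) about time-varying rates.

**Theorem 4.7 (Schedules can beat constant rates by any factor).** *Fix any coefficients, and let $M>2/((1-r)(1-s))$. There is an instance with $N=3$, $d=2$, and anchors in the unit ball such that every constant rate $\varepsilon\in(0,1]$, from every initial state, gives*

$$\limsup_{t\to\infty}\mathrm{RD}(t)\le\frac6{(1-rs)M}.$$

*Starting from the anchors, alternating $\varepsilon=1/M$ with $\varepsilon=1$ gives long-run average RD at least $\xi^2(1-r)^2/27$. Each user's highest-scoring creator is unique throughout this trajectory.*

Schedules can also help under equal exposure. On a matched population with $r=0$ and $B=0$, a small alternation around the best constant rate beats every settling policy once $\theta>(3-\sqrt5)/2\approx0.382$ (Appendix B.5).

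## 5 VALUES FOR SYNTHETIC POPULATIONS

The synthetic anchors of Anonymous (2027) are isotropic with radii uniform on $[0,1]$, so Theorem 4.4(a) and (b) apply with $\mathbb E|a|^2=\mathbb E|b|^2=1/3$. Table 1 evaluates the limits at $\theta=0.6$ and the median coefficients of their four regimes.

**Table 1:** Large-population RD under equal exposure, rounded to three decimals.

| Response | $(r,s)$ | Uniform, $B^2$ | Best settling, $\Phi_0$ | Best overall, $\Phi_{\sigma_*}$ |
|---|---|---|---|---|
| Weak | (0.15, 0.15) | 0.241 | 0.246 | 0.252 |
| Creator | (0.05, 0.90) | 0.003 | 0.087 | 0.160 |
| User | (0.85, 0.05) | 0.301 | 0.301 | 0.301 |
| Coupled | (0.65, 0.65) | 0.041 | 0.071 | 0.089 |

When creators respond strongly and users weakly, alternation adds more than 80% to the best equilibrium. When creators respond weakly, no equal-exposure policy improves much on uniform recommendation. These values do not predict the finite simulations of Anonymous (2027), where coefficients vary across agents and unequal shares change $B$.

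## 6 CONCLUSION

In the anchored model, long-run diversity can be optimized over all recommendation policies. Convergence, steady exposure, and unrestricted exposure lead to three different limits, each of which is sharp. Between the first two lies a gain that needs no change in any creator's exposure share.

The upper bounds hold for finite populations. The general constructions require large populations in a fixed dimension, with known anchors and coefficients. With individual coefficients we prove an upper bound but do not claim that it is attained. All results assume the responses (1) and (2); creators who anticipate the alternation would require a different model.

## REPRODUCIBILITY STATEMENT

No simulations or data are used. Table 1 follows by maximizing the one-variable function $D_\sigma$ in (10).

## A MODELING DETAILS AND METRIC RELATIONSHIPS

### A.1 Identities and centering

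For a random vector $v$, write $\|v\|=(\mathbb E|v|^2)^{1/2}$. Condition (6) gives

$$\mathrm{RD}=\|c\|^2-\|\mu\|^2,\qquad \mathrm{AD}=\|u\|^2-\|m\|^2,\qquad \mathrm{RR}=\mathbb E\,u^\top\mu=\mathbb E\,m^\top c.\tag{14}$$

In a feasible law, $\mathbb E\mu=\mathbb Ec$ and $\mathbb Em=\mathbb Eu$. Taking means in (7) then gives

$$\mathbb Eu=(1-r)\mathbb Ea+r\mathbb Ec,\qquad \mathbb Ec=(1-s)\mathbb Eb+s\mathbb Eu.$$

The anchor means therefore determine all other means. Subtracting them is a bijection onto the feasible laws with centered anchors. It preserves RD, CV, and AD, and lowers RR by the constant $(\mathbb Eu)^\top\mathbb Ec$. In particular, a shared creator anchor is equivalent to $b=0$.

### A.2 Individual coefficients

Suppose that agents have their own coefficients, with $r_j,s_i,\theta_i$ defined as in (3) and $\sigma_i=\xi_i/(2-\theta_i)$. Put $r=\max_jr_j$, $s=\max_is_i$, and $\sigma_*=\max_i\sigma_i$. For $\sigma\in\{0,\sigma_*\}$, put

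$$K_i=\frac{s+\sigma}{s_i+\sigma}\ge1,\qquad A=\|(1-r_J)a\|,\qquad B=\|K_I(1-s_I)b\|.\tag{15}$$

With these definitions, (11) holds with $\sigma=\sigma_*$ on trajectories with steady exposure, and with $\sigma=0$ on settling trajectories. The proof is at the end of Appendix B.2.

## B PROOFS AND POLICY CONSTRUCTIONS

### B.1 Feasible laws and their implementation

Let $\alpha=\min\{\kappa,\lambda\}$. With the fractions held fixed, one update contracts the largest distance between corresponding agents of two states by the factor $1-\alpha$ (compare Anonymous, 2027, Lemma B.1). Indeed, the anchors cancel and the remaining weights sum to at most $1-\alpha$.

*Proof of Theorem 4.1(i).* In round $t$, the definitions in (1) and (2) give $\mathbb E[c\mid J]=\mu$ and $\mathbb E[u\mid I]=m$. Hence

$$\mathbb E[(c-\mu)g(x)]=\mathbb E[(u-m)g(y)]=0$$

for every continuous real function $g$. All the laws $Q_t$ are supported in one compact set, so these identities survive averaging and weak limits. This proves (6).

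For continuous $g$, write $g_i(t)=g(b_i,c_i(t))$ and $G=\sup_{i,t}|g_i(t)|$. Summation by parts gives

$$\Big|\frac1T\sum_{t<T}\sum_i\pi_i(t)\big(g_i(t+1)-g_i(t)\big)\Big|\le\frac GT\Big(2+\sum_{t<T}\sum_i|\pi_i(t+1)-\pi_i(t)|\Big).$$

Under (4) the right side tends to zero, so $\mathbb Eg(b,c^+)=\mathbb Eg(b,c)$ in every long-run law. The user equation follows in the same way, with constant weights $1/M$.

On a settling trajectory, $|u^+-u|$ and $|c^+-c|$ tend to zero uniformly over agents. Every long-run law is then static, which implies (7). □

*Proof of Theorem 4.1(ii).* The policy assigns each agent a planned trajectory and matches agents according to their plans.

*Plans.* For user $j$, draw $\hat x_j(0)=(a_j,\hat u_j(0),\hat\mu_j(0))$ from the conditional law of $x$ given $a=a_j$. Obtain $\hat u_j(t+1)$ by applying the map $x\mapsto u^+$ to $\hat x_j(t)$. Then draw $\hat\mu_j(t+1)$ from the conditional law of $\mu$ given $(a,u)=(a_j,\hat u_j(t+1))$. By (7) and induction, $\hat x_j(t)$ has the $x$-marginal of $Q$ for every $t$. Construct $\hat y_i(t)=(b_i,\hat c_i(t),\hat m_i(t))$ in the same way, independently across all agents.

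The rest of the proof uses only three properties of the plans: they are independent across agents, have these marginals, and obey the update maps.

Let $\delta_t$ be the sum of the $\mathcal W$-distances from the two empirical distributions of plans at time $t$ to the corresponding marginals of $Q$. The quantity $\mathbb E\delta_t^2$ does not depend on $t$, and it tends to zero as $M,N\to\infty$. To see the latter, note that empirical laws and their second moments converge almost surely. Moreover, $\delta_t^2$ is bounded by a constant multiple of the sum of the empirical and true second moments, which is uniformly integrable.

*Matching.* Condition on the plans and initial states, and fix $t$. Draw $(x,y)\sim Q$. Using optimal couplings and independent randomness, draw a uniform index $J$ from $x$ and a uniform index $I$ from $y$, so that

$$\|\hat x_J(t)-x\|+\|\hat y_I(t)-y\|=\delta_t.$$

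Set $p_{ij}(t)=\Pr(I=i\mid J=j)$. Exposure is equal because $I$ is uniform. The actual inputs to the updates are $\mu_J(t)=\mathbb E[c_I(t)\mid J]$ and $m_I(t)=\mathbb E[u_J(t)\mid I]$.

*Tracking.* Let $e_t$ be the larger of $\|u_J(t)-\hat u_J(t)\|$ and $\|c_I(t)-\hat c_I(t)\|$. Since $J$ is independent of $y$ given $x$, (6) gives $\mathbb E[c\mid J]=\mathbb E[\mu\mid J]$. Suppressing $t$, we obtain

$$\mu_J-\hat\mu_J=\mathbb E\big[(c_I-\hat c_I)+(\hat c_I-c)+(\mu-\hat\mu_J)\mid J\big].$$

Thus $\|\mu_J-\hat\mu_J\|\le e_t+\delta_t$, and likewise $\|m_I-\hat m_I\|\le e_t+\delta_t$. Subtracting the planned updates from the actual ones gives

$$e_{t+1}\le(1-\alpha)e_t+\delta_t.$$

Now remove the conditioning. Minkowski's inequality gives $\limsup_t\mathbb Ee_t^2\le\mathbb E\delta_0^2/\alpha^2$. The coupling above gives $\mathcal W(Q_t,Q)\le4e_t+3\delta_t$, which proves the limit.

If $Q$ is static, the plans can be kept constant. The fractions are then constant, and the trajectory settles by contraction. □

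*Proof of Theorem 4.2.* Conditions (6) and (7) imply (8). Conversely, let $(x,y)\sim\mathcal N(0,\Gamma)$ with $\Gamma\in\mathcal S(\Sigma_a,\Sigma_b)$. The centered Gaussian vector $c-\mu$ is uncorrelated with $x$, hence independent of it, so $\mathbb E[c\mid x]=\mu$. Similarly, $\mathbb E[u\mid y]=m$. The two sides of each equation in (7) are centered Gaussians with equal covariances, so they have the same law. The additional equations hold exactly when the law is static. □

### B.2 The frontier

**Lemma B.1 (Balance inequalities).** *Under the hypotheses of Theorem 4.3, the vector $w=c+\sigma m$ satisfies*

$$\|u\|\le A+r\|\mu\|,\qquad \|c\|\le B+s\|m\|,\qquad \mathbb E(c-sm)^\top w\le B\|w\|.\tag{16}$$

*Proof.* By (7),

$$\|u\|=\|u^+\|\le(1-\kappa-\eta)\|u\|+\kappa\|a\|+\eta\|\mu\|.$$

Rearranging gives the first inequality, and the second follows in the same way.

For the third, put $f=(1-s)b$ and $\Delta=f+sm-c$. The update gives

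$$c^+-c=\theta\Delta,\qquad c^++c-\theta f=(2-\theta)(c+\sigma_*m).\tag{17}$$

The expected inner product of the two left sides is $\|c^+\|^2-\|c\|^2-\theta\,\mathbb Ef^\top(c^+-c)$, which vanishes by (7). Hence $\mathbb E\Delta^\top w=0$ when $\sigma=\sigma_*$. A static law has $\Delta=0$, so the same holds there with $\sigma=0$. In both cases,

$$\mathbb E(c-sm)^\top w=\mathbb Ef^\top w\le B\|w\|.\qquad\square\tag{18}$$

*Proof of Theorem 4.3.* We choose $k$ by matching the size of the recommended mean. By (14) and (16),

$$\|\mu\|\le\|c\|\le B+s\|m\|\le B+s\|u\|\le B+sA+rs\|\mu\|.$$

Equations (9) give $L(0)\le0$ and $L(1)=(B+sA)/(1-rs)\ge\|\mu\|$. By continuity, some $k\in[0,1]$ has $L(k)=\|\mu\|$. Evaluate $U,W,L$ at this $k$.

The first inequality in (16) gives $\|u\|\le U$. By (14) and Cauchy–Schwarz,

$$\mathrm{RR}\le UL,\qquad \|m\|^2\le U^2-\mathrm{AD}.$$

Since $L+\sigma U=kW$, it follows that

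$$P:=\mathbb E\,m^\top w=\mathrm{RR}+\sigma\|m\|^2\le kUW-\sigma\mathrm{AD}.\tag{19}$$

Because $c-sm=w-(s+\sigma)m$, the third inequality in (16) reads

$$\|w\|^2\le B\|w\|+(s+\sigma)P.\tag{20}$$

By (9) and (19), $(s+\sigma)P\le(W-B)W$. Hence $(\|w\|-W)(\|w\|+W-B)\le0$. Since $W\ge B\ge0$, this forces $\|w\|\le W$.

Now expand $c=w-\sigma m$, and use (20), (19), and $\sigma\le s$:

$$\begin{aligned}
\|c\|^2&=\|w\|^2-2\sigma P+\sigma^2\|m\|^2\\
&\le BW+(s-\sigma)P+\sigma^2\|m\|^2\\
&\le BW+(s-\sigma)kUW+\sigma^2U^2-s\sigma\mathrm{AD}\\
&=W^2-2\sigma kUW+\sigma^2U^2-s\sigma\mathrm{AD}\\
&=V_\sigma(k)-s\sigma\mathrm{AD}.
\end{aligned}\tag{21}$$

As $\mathrm{CV}\le\|c\|^2$ and $\mathrm{RD}=\|c\|^2-L^2$, all three inequalities in (11) hold for this $k$.

It remains to arrange $k\ge k_\sigma$. The explicit formulas show that $W$ and $U$ are nonnegative and nondecreasing in $k$. With $g=(s+\sigma)k^2-\sigma\le s$, equations (9) also give

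$$L=\frac{Bk+gA}{1-rg},\qquad V_\sigma=B^2+2sBkU+\big(\sigma^2+(s^2-\sigma^2)k^2\big)U^2.$$

Both are nondecreasing in $k$; for $L$, the partial derivative in $g$ is $(A+rBk)/(1-rg)^2\ge0$. Thus $R_\sigma=UL$ is nondecreasing wherever $L\ge0$. If $k<k_\sigma$, replacing $k$ by $k_\sigma$ decreases none of the three bounds. □

*Proof of Corollary 4.5.* When $A>0$, we have $D_0(1)=0$ and $D_0(k)>D_0(0)$ for small $k>0$. Hence $0<k_0<1$. For $\sigma>0$,

$$\hat s-s=\frac{\sigma(1-rs)}{1+r\sigma}>0,$$

so $D_{\sigma_*}(k_0)>D_0(k_0)$. For the upper bound, use $r\sigma\le\sigma/s$ to get

$$W=\frac{(1+r\sigma)B+(s+\sigma)Ak}{1-rsk^2+r\sigma(1-k^2)}\le\Big(1+\frac\sigma s\Big)\frac{B+sAk}{1-rsk^2}.$$

Since $1+\sigma_*/s=2/(2-\theta)$, this proves (12).

A law with $\mathrm{RD}=\Phi_{\sigma_*}>\Phi_0$ cannot be static. It must have $\mathrm{AD}=0$ and equality throughout (21). In view of (18), equality in the first inequality of (21) means $\mathbb Ef^\top w=BW$. If $\|f\|=B>0$, then $\|w\|\le W$ forces $w=(W/B)f$. Equation (17) now gives $c+c^+=\big(\theta+(2-\theta)W/B\big)f$.

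Finally, if $B=0$, then $D_\sigma(k)=\hat s^2A^2k^2(1-k^2)/(1-r\hat sk^2)^2$. Differentiating in $k^2$ gives

$$k_\sigma^2=\frac1{2-r\hat s},\qquad \Phi_\sigma=\frac{\hat s^2A^2}{4(1-r\hat s)}.\tag{22}$$

Substituting $\sigma=0$ and $\sigma=\sigma_*$ yields (13). □

*Proof for individual coefficients.* Record each agent's coefficients together with its anchor. The proof of Theorem 4.1(i) is unchanged, and (7) now holds conditionally on the coefficients. The proof of Theorem 4.3 used only (14) and (16), so it suffices to verify (16) with the definitions (15).

The first two inequalities follow by applying the argument of Lemma B.1 conditionally, and then using Minkowski's inequality and $K_i\ge1$.

For the third, condition on the creator's coefficients, and put $f=(1-s_i)b$ and $\Delta=f+s_im-c$. As before, $\mathbb E\Delta^\top(c+\sigma_im)=0$. The identity $\|c+\theta_i\Delta\|=\|c\|$ gives $\mathbb E\Delta^\top c\le0$, and hence $\mathbb E\Delta^\top m\ge0$. Therefore $\mathbb E\Delta^\top w\ge0$ whenever $\sigma\ge\sigma_i$. In the static case this is immediate for $\sigma=0$. Since

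$$c-sm=K_i(c-s_im)-(K_i-1)w,$$

we obtain the conditional inequality $\mathbb E(c-sm)^\top w\le K_i\,\mathbb Ef^\top w$. Averaging over coefficients and applying Cauchy–Schwarz completes the proof. □

### B.3 Policies on the frontier

*Proof of Theorem 4.4.* We begin with static laws. Let a *label* be a draw from any coupling of the two anchor distributions. From a label $(a,b)$, compute

$$u=\frac{(1-r)a+rk(1-s)b}{1-rsk^2},\qquad c=\frac{(1-s)b+sk(1-r)a}{1-rsk^2}.$$

These vectors are centered and satisfy $u=(1-r)a+rkc$ and $c=(1-s)b+sku$.

Take two labels that coincide with probability $k$ and are independent otherwise. Form $x=(a,u,kc)$ from the first and $y=(b,c,ku)$ from the second. Conditioning on either label verifies (6), and the two equations above show that the law is static. By (14), $\mathrm{RD}=(1-k^2)\|c\|^2$.

If the anchors have the same shape, couple them proportionally. Then $u$ and $c$ within a label are proportional, with $\|u\|=U$ and $\|c\|=W$, which proves (a). For general anchors, couple them independently. This gives

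$$\mathrm{RD}=\frac{(1-k^2)(B^2+s^2k^2A^2)}{(1-rsk^2)^2}\ge\frac12D_0(k),$$

and taking $k=k_0$ proves the last assertion of the theorem.

Now let $\sigma=\sigma_*$. Suppose that centered vectors $Y,Z,Z'$ satisfy

$$\|Y\|=\|Z\|=1,\qquad Z+Z'=2kY,\qquad (Y,Z)\overset d=(Y,Z'),\qquad \mathbb E[Y\mid Z]=kZ.\tag{23}$$

Define

$$x=\Big(\frac{A}{1-r}Z,\ UZ,\ LZ\Big),\qquad y=\Big(\frac{B}{1-s}Y,\ WY-\sigma UZ,\ UZ\Big).$$

Then $\mathbb E[c\mid Z]=(kW-\sigma U)Z=\mu$ and $u=m$, so (6) holds. The equation $U=A+rL$ gives $u^+=u$. Using $\theta(s+\sigma)=2\sigma$ and $W-B=(s+\sigma)kU$, we find

$$\begin{aligned}
c^+&=(1-\theta)(WY-\sigma UZ)+\theta(BY+sUZ)\\
&=(W-2\sigma kU)Y+\sigma UZ\\
&=WY-\sigma UZ'.
\end{aligned}$$

Thus (7) holds. Moreover, $c-\mu=W(Y-kZ)$ and $\mathbb EY^\top Z=k$. It follows that $\mathrm{RD}=(1-k^2)W^2$, $\mathrm{RR}=UL$, $\mathrm{CV}=\mathrm{RD}+L^2$, and $\mathrm{AD}=0$, as required.

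In Theorem 4.1(ii), user plans can be kept constant, while each creator draws $(Y,Z,Z')$ once, conditionally on its anchor, and swaps $Z$ with $Z'$ in every round. The resulting policy has period two. It remains to construct (23) with the required anchor marginals.

For (b), let $Y$ have the normalized common shape, and set

$$Z=kY+\sqrt{1-k^2}\,Y^\perp,\qquad Z'=kY-\sqrt{1-k^2}\,Y^\perp.$$

In the Gaussian case, take $Y^\perp$ to be an independent copy of $Y$. Then $Z\overset d=Y$, and Gaussian regression gives $\mathbb E[Y\mid Z]=kZ$.

In the isotropic case, take $Y^\perp$ uniform among vectors orthogonal to $Y$ with the same norm. The joint law is invariant under orthogonal maps and $|Z|=|Y|$, so $Z\overset d=Y$ and $\mathbb E[Y\mid Z]$ is parallel to $Z$. The identity $Y^\top Z=k|Z|^2$ then gives $\mathbb E[Y\mid Z]=kZ$. In both cases, the symmetry $Y^\perp\mapsto-Y^\perp$ exchanges $Z$ and $Z'$.

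For (c), equation (22) gives $k^2\ge1/2$. Let $Z$ have the normalized user distribution. Let $Z'=Z$ with probability $2k^2-1$, and let $Z'$ be an independent copy otherwise. This pair is exchangeable, with $\mathbb E[Z'\mid Z]=(2k^2-1)Z$. Hence $Y=(Z+Z')/(2k)$ satisfies (23). The law of $Y$ is unconstrained because $B=0$. □

*Matched populations.* Suppose that $u_j(t)=U_te_j$ and $c_j(t)=C_te_j$ with $U_t,C_t>0$. Then user $j$ strictly prefers creator $j$. With $k_t=1-\varepsilon_t\in(0,1)$, the ε-greedy policy gives $\mu_j=k_tC_te_j$ and $m_j=k_tU_te_j$. The form of the states is therefore preserved, and

$$C_{t+1}=(1-\theta)C_t+\theta(B+sk_tU_t),\qquad \mathrm{RD}(t)=(1-k_t^2)C_t^2.\tag{24}$$

Relevance is $k_tU_tC_t$ and content variance is $C_t^2$. For constant $k$, contraction gives $(U_t,C_t)\to(U,W)$ with $\sigma=0$. This proves the claim in Section 4.2.

### B.4 Unrestricted exposure

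*Proof of Theorem 4.6.* Fix a direction $v$. Let $X_u=\limsup_t\max_jv^\top u_j(t)$, and define $X_c$ similarly. Taking upper limits in the updates gives

$$X_u\le(1-r)\max_{S_a}v^\top a+rX_c,\qquad X_c\le(1-s)\max_{S_b}v^\top b+sX_u.$$

Hence $X_c\le\max_{z\in\mathcal K}v^\top z$ for every $v$, so all limit points of content lie in the convex hull of $\mathcal K$. A distribution on a ball of radius $\rho$ has variance at most $\rho^2$, which proves the upper bound. The same inequalities show that all states eventually stay in a ball depending only on $S_a$ and $S_b$.

For the lower bound, we use the classical fact that the center of the smallest ball containing a compact set is a convex combination of points of the set on its boundary. Thus some points $z_1,\dots,z_n\in\mathcal K$, with weights $q_1,\dots,q_n$, have variance $\rho^2$.

Fix $\delta>0$ and an integer $H\ge2$. Almost surely, for all large $M$ and $N$, we can reserve $nH$ disjoint user–creator pairs $(\ell,h)$, with $1\le\ell\le n$ and $0\le h<H$, whose anchors lie within $\delta$ of anchors generating $z_\ell$. Use the following policy:

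- Each reserved user always sees only their partner.
- One further user sees all unreserved creators, which keeps their exposure positive.
- In round $t$, every other user sees creator $(\ell,t\bmod H)$ with weight $q_\ell$.

Between two public appearances, a reserved pair undergoes $H-1$ updates in isolation. Its isolated equilibrium has content $((1-s)b+s(1-r)a)/(1-rs)$, which lies within $\delta$ of $z_\ell$. By contraction, the content shown publicly is eventually within $\delta'=\delta+C(1-\alpha)^{H-1}$ of $z_\ell$, where $C$ depends only on the supports. Moving points by at most $\delta'$ changes their standard deviation by at most $\delta'$. Therefore

$$\liminf_t\mathrm{RD}(t)\ge\Big(1-\frac{nH+1}M\Big)\max\{\rho-\delta',0\}^2.$$

Let $M,N\to\infty$, and then let $H\to\infty$ and $\delta\to0$. □

### B.5 Exploration schedules

*Proof of Theorem 4.7.* Put $\delta=1/M\le1/3$ and $o=(0,1/2)$. Take

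$$a_1,a_2=o\pm(1/2,0),\qquad a_j=o\ \ (j\ge3),\qquad b_1,b_2=o\pm(\delta,0),\qquad b_3=o+(0,\delta^2).$$

*Constant rates.* Every anchor lies within $1/2$ of $o$, so every limit point of a state does too. Let $X=\limsup_t\max_i|c_i(t)-o|\le1/2$. Users $j\ge3$ satisfy $\limsup_t|u_j(t)-o|\le rX$.

Each creator has total exposure at least $M\varepsilon/3$, so users 1 and 2 together have weight at most $6/(M\varepsilon)$ in its audience. Thus

$$X\le(1-s)\delta+s\Big(rX+\frac3{M\varepsilon}\Big),\qquad\text{and so}\qquad X\le\frac3{(1-rs)M\varepsilon}.$$

The variance of a feed is at most its mean squared distance from the user's top creator. Hence

$$\limsup_t\mathrm{RD}(t)\le4\varepsilon X^2\le2\varepsilon X\le\frac6{(1-rs)M}.$$

*The schedule.* We show by induction that, relative to $o$, the states have the following form. Users 1 and 2 are at $(\pm U_t,g_t)$, and the other users are at $(0,g_t')$. Creators 1 and 2 are at $(\pm C_t,h_t)$, and creator 3 is at $(0,h_t')$. Moreover,

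$$U_t\ge\frac{1-r}2,\qquad C_t\ge(1-s)\delta,\qquad 0\le g_t\le g_t'\le\delta^2,\qquad 0\le h_t<h_t'\le\delta^2.$$

These conditions hold at the anchors. Suppose that they hold at time $t$. Users $j\ge3$ strictly prefer creator 3 because $h_t'>h_t$. Users 1 and 2 strictly prefer creators 1 and 2, respectively, because

$$U_tC_t\ge\frac{(1-r)(1-s)\delta}2>\delta^2\ge\Big(\frac12+g_t\Big)(h_t'-h_t).$$

The update therefore preserves the symmetry. The first coordinates of $\mu_1$ and $m_1$ are

$$(1-\varepsilon)C_t\qquad\text{and}\qquad\frac{(1-\varepsilon)U_t}{1-\varepsilon+M\varepsilon/3}.\tag{25}$$

Both are nonnegative, which preserves the lower bounds on $U_t$ and $C_t$.

Second coordinates remain in $[0,\delta^2]$ by convexity. In that coordinate, $\mu_3-\mu_1=(1-\varepsilon)(h_t'-h_t)\ge0$, so $g_{t+1}\le g_{t+1}'$. Also, $m_3$ is at least the mean over all users, while $m_1$ is at most that mean. Hence $h_{t+1}'-h_{t+1}\ge\lambda\delta^2>0$. This completes the induction.

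When $\varepsilon=1/M$, the second quantity in (25) is at least $2U_t/3$, so $C_{t+1}\ge\xi(1-r)/3$. The next round is uniform and has

$$\mathrm{RD}(t+1)\ge\frac23C_{t+1}^2\ge\frac2{27}\xi^2(1-r)^2.$$

Half of all rounds are of this kind, which proves the claim. □

*Schedules under equal exposure.* Take a matched population with $r=0$ and $B=0$, and set $k_t=2^{-1/2}+(-1)^t\delta$ for small $\delta>0$. Write $\tau=\theta/(2-\theta)$. Then $U_t\to A$, and by (24), $C_t$ approaches the cycle $sA\big(2^{-1/2}-(-1)^t\tau\delta\big)$. The average RD on this cycle is

$$s^2A^2\Big[\frac14+\frac{\tau^2+4\tau-1}2\,\delta^2-\tau^2\delta^4\Big].$$

For small $\delta$, this exceeds $\Phi_0=s^2A^2/4$ whenever $\tau>\sqrt5-2$, that is, whenever $\theta>(3-\sqrt5)/2$. □
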